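# PAIRWISE SENSITIVITIES GOVERN PRIVATE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private selection problem is specified by the set of shifts that one individual can cause in a vector of $N$ scores. For every symmetric convex set of shifts we determine the optimal worst-case regret under pure differential privacy, up to factors polynomial in $\log\log N$. To this accuracy, the regret depends only on how far one individual can move the comparison between each pair of candidates. A single noisy argmax with log-concave noise attains it. When the pairwise sensitivities are comparable, the exponential mechanism and permute-and-flip are optimal within $O((\log\log N)^2)$, however the scores are correlated. Some loss is unavoidable, because correlations can lower the regret by a factor of order $\log\log N/\log\log\log N$. The lower bound rests on a geometric theorem: in any normed space, a set of points with comparable distances has a large subset in convex position with a margin.

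## 1 INTRODUCTION

Choosing a candidate with a high score is a basic task of differential privacy (Dwork et al., 2006). The exponential mechanism (McSherry & Talwar, 2007) and permute-and-flip (McKenna & Sheldon, 2020) solve it with regret $\Delta\log N/\varepsilon$, where $\Delta$ bounds the change in any difference of two scores. An application usually knows much more than $\Delta$. The scores may be the losses of related classifiers, the counts of overlapping events, or the weights of overlapping paths. All of this knowledge is recorded in the set $A\subset\mathbb R^N$ of shifts that one individual can cause.

For releasing the scores, the shape of $A$ matters enormously (Hardt & Talwar, 2010). The unit ball of $\ell_1$ and the cube $[-\frac12,\frac12]^N$ both let each comparison move by exactly one. Yet the largest coordinate error of a private release is $O(\log N/\varepsilon)$ for the first and $\Omega(N/\varepsilon)$ for the second.

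For selection, Anonymous (2026) computes the exact privacy of the noisy argmax for every log-concave noise, every polytope of candidates and every $A$. That work finds the optimal regret in two cases, abstention and assignment. Its formula evaluates a given mechanism, and leaves open how well the best mechanism can do in general. *We ask: for an arbitrary set of allowed shifts, what is the least regret of private selection, and which features of the set determine it?*

### 1.1 Our Results

Only the pairs matter. Let $\rho(i,j)=\sup_{d\in A}(d_i-d_j)$, and put

$$\Psi(A)=\max_{S\subseteq[N],\ |S|\ge2}\ \Big(\min_{i\ne j\in S}\rho(i,j)\Big)\log|S|.$$

Write $R_\varepsilon(A)$ for the least worst-case regret of an $\varepsilon$-differentially private mechanism. Theorem 1 shows that for every symmetric convex $A$ and every $0<\varepsilon\le1$,

$$\frac{\Psi(A)}{448\,J^2\,\varepsilon}\ \le\ R_\varepsilon(A)\ \le\ \frac{4J^2\,\Psi(A)}{\varepsilon},\qquad J=O(\log\log N).\tag{1}$$

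The lower bound holds for all mechanisms. The upper bound is attained by one argmax with log-concave noise built from $\rho$ alone. At high privacy, convexity of $A$ can be dropped.

The lower bound is the main contribution. A pairwise sensitivity supplies a shift that separates two candidates and says nothing about the other $N-2$. A packing argument needs shifts that lift one candidate above many others at once. Theorem 2 shows that the first kind of separation forces the second, in every norm and every dimension.

The factors in (1) cannot both be constants. Theorem 3 gives sets $A$ with $\rho(i,j)=1$ for all $i\neq j$ on which a new mechanism has regret $o(\log N/\varepsilon)$. The cube has the same $\rho$ and regret $\Theta(\log N/\varepsilon)$. So no function of $\rho$ determines the regret up to a constant.

On an arbitrary polytope of candidates, (1) holds for the worst case over public score offsets (Corollary 2). The noise must then be attached to the candidates: on one polytope in $\mathbb R^n$, every noise added to the $n$ coordinates is worse by a factor $\Omega(n/\log n)$ (Theorem 4). Complete proofs are in the appendix.

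### 1.2 Related Work

Lower bounds for selection are known for particular sets of shifts. Examples include per-score adjacency (Chaudhuri et al., 2014; Steinke & Ullman, 2017), spanning trees (Hladík & Tětek, 2024), and the two readouts of Anonymous (2026). Beimel et al. (2019) relate pure private optimization to the size of a probabilistic representation, a quantity defined through all inputs at once. Our bound needs only the $\binom N2$ numbers $\rho(i,j)$. Its last step is the standard packing argument (Hardt & Talwar, 2010).

The upper bound combines familiar ideas: the shift proof for report noisy max (Dwork & Roth, 2014; Ding et al., 2021), noise shared within groups as in nested logit models (McFadden, 1978), and chaining, which Błasiok et al. (2019) use for query release. Raskhodnikova & Smith (2016) treat the case of one sensitivity per candidate.

Convex separation comes from the duality theory of metric entropy (Artstein et al., 2004). Bourgain et al. (1989) compare it with ordinary separation for symmetric convex bodies, losing factors logarithmic in the dimension; see Milman (2007, Corollary 2.4). Here the dimension can be $N-1$, so that loss would erase the whole bound, and the candidates do not form a convex set. Theorem 2 borrows their scheme of shrinking an auxiliary radius while accumulating small errors in the norm. We measure the radius in relative entropy and use the compensation identity (Topsøe, 1967) in place of Maurey's lemma.

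The partitions and distance functions behind Theorem 3 are not ours. We recall them from the counterexample to the entropy duality conjecture (OpenAI, 2026), and reprove the properties we need. Our contribution there is the private mechanism that exploits them.

## 2 PRELIMINARIES

Logarithms are natural, and $N\ge2$.

**Definition 1 (Adjacency).** Let $A\subset\mathbb R^N$ be nonempty with $A=-A$. Score vectors $w,w'\in\mathbb R^N$ are *adjacent* if $w'-w\in A$. The *pairwise sensitivity* is $\rho(i,j)=\sup_{d\in A}(d_i-d_j)$. We assume that it is finite and write $\Delta=\max_{i,j}\rho(i,j)$.

The function $\|z\|=\sup_{d\in A}\langle d,z\rangle$ is a seminorm on $\{z:\sum_iz_i=0\}$, and $\rho(i,j)=\|e_i-e_j\|$. We identify candidate $i$ with $e_i$, so that after a translation the candidates are points of a seminormed space.

**Definition 2 (Optimal regret).** A *mechanism* is a randomized map $M:\mathbb R^N\to[N]$. It is $\varepsilon$*-differentially private* if $\Pr[M(w)=i]\le e^\varepsilon\Pr[M(w')=i]$ for all $i$ and all adjacent $w,w'$. Its *regret* at $w$ is $\max_iw_i-\mathbb E\,w_{M(w)}$. The *optimal regret* $R_\varepsilon(A)$ is the infimum, over all such mechanisms, of the supremum of the regret over $w\in\mathbb R^N$.

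This is the model of Anonymous (2026) on the simplex, with an arbitrary set of shifts. A set is $\delta$*-separated* if its distinct points are at distance at least $\delta$. By the definition of $\Psi$, every nonempty $\delta$-separated set $T$ of candidates satisfies

$$\delta\log|T|\le\Psi(A).\tag{2}$$

## 3 THE OPTIMAL REGRET

Let $J$ be the least integer with $(3/2)^J>128\log N$.

**Theorem 1 (Optimal regret).** *Let $0<\varepsilon\le1$.*

*(a) For every $A$, $\ R_\varepsilon(A)\le4J^2\Psi(A)/\varepsilon$. When $\Delta>0$, this is attained by $\arg\max_i(w_i+Z_i)$ for a noise $Z$ with a log-concave density that depends only on $\rho$ and $\varepsilon$.*

*(b) If $A$ is convex, then $R_\varepsilon(A)\ge\Psi(A)/(448J^2\varepsilon)$.*

*(c) If $\varepsilon\le2^{-13}J^{-2}$, then $R_\varepsilon(A)\ge\Psi(A)/(896J^2\varepsilon)$ for every $A$, convex or not.*

The noise has $J$ levels. At level $j$ the candidates are clustered at scale $2^{-j}\Delta$, and each cluster shares one exponential variable. Raising the $J$ variables of the winner protects it against every allowed shift, and (2) bounds the regret contributed by each level (Appendix A.1).

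For the lower bound, a maximizer in the definition of $\Psi$ contains many candidates whose distances agree within a factor of four. Theorem 2 extracts from them a large set in which one shift can put any chosen member ahead of all the others. A private mechanism cannot follow all of these shifts (Appendix A.2).

In particular, two convex sets of shifts with the same pairwise sensitivities have optimal regrets within a factor $O(J^4)$. When one scale dominates, the standard mechanisms already suffice.

**Corollary 1 (The standard mechanisms).** *Let $A$ be convex, $0<\varepsilon\le1$ and $a,b\in(0,1]$. Suppose that $\Delta>0$ and that at least $N^a$ candidates are $b\Delta$-separated. Then the exponential mechanism and permute-and-flip at rate $\varepsilon/\Delta$ are $\varepsilon$-differentially private, and their worst-case regret is at most $\frac{448J^2}{ab}R_\varepsilon(A)$.*

As an example, take any $N$ distinct counting queries, with adjacency given by adding or removing a record. Then $\rho(i,j)=1$ for all $i\neq j$ and $\Psi=\log N$. The score vectors in the proof of Theorem 1(c) are query answers plus one fixed public offset. At high privacy, selection with that offset therefore costs $\Omega(\log N/(J^2\varepsilon))$, whatever the VC dimension or other structure of the queries.

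## 4 CONVEX SEPARATION

This section concerns finite sets in an arbitrary seminormed space. For a probability distribution $\nu$ on such a set, $\operatorname{bar}\nu=\sum_y\nu(y)\,y$ is its barycenter.

**Definition 3 (Convex separation).** A set $S$ is $\gamma$*-convexly separated* if every $x\in S$ is at distance more than $\gamma$ from $\operatorname{conv}(S\setminus\{x\})$. Singletons qualify.

If no large subset has this property, then most points are close to the average of a large part of the set.

**Lemma 1 (Deep points).** *Let $Y$ be finite and nonempty, and suppose that every $\gamma$-convexly separated subset of $Y$ has at most $K$ points. Then for at least half of the points $x\in Y$ there is a distribution $\nu_x$ on $Y$ with*

$$\|x-\operatorname{bar}\nu_x\|\le\gamma\qquad\text{and}\qquad\max_y\nu_x(y)\le4K/|Y|.$$

**Theorem 2 (Large convexly separated subsets).** *Let $S$ consist of $n\ge2$ points with all pairwise distances in $[1,L]$, and let $J$ be any integer with $(3/2)^J>8L^2\log n$. Then $S$ has a $\frac1{4J}$-convexly separated subset with at least $n^{1/(4J)}$ points.*

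The proof represents each point approximately as the barycenter of a distribution on $S$. It tracks the radius of these distributions in relative entropy, which starts at $\log n$. Lemma 1 offers each deep point a new representation, an average of many old ones.

Either averaging shrinks the radius by a third for all deep points, or many old representations lie in a smaller ball around one of the averages. The first case costs an error $\gamma$ in the norm, and each case costs at most a factor $8K$ in the number of points. After $J$ rounds the radius is so small that only one point can remain (Appendix B).

## 5 CORRELATED SHIFTS AND POLYTOPES

Theorem 1 limits what a mechanism can gain from the structure of $A$ beyond pairs. The gain can nevertheless be unbounded.

**Theorem 3 (Correlations can help).** *There is an absolute constant $C$ with the following property. For infinitely many $N$, some symmetric convex $A\subset\mathbb R^N$ has $\rho(i,j)=1$ for all $i\ne j$ and, for every $\varepsilon>0$,*

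$$R_\varepsilon(A)\ \le\ C\,\frac{\log N}{\varepsilon}\cdot\frac{\log\log\log N}{\log\log N}.$$

The candidates carry many partitions, each with few classes. On average over the partitions, every allowed shift is nearly constant on classes. The mechanism computes a sharp softmax inside each class and takes the geometric mean over the partitions. The result is stable and has small total mass, so it can serve as the base measure of an exponential mechanism (Appendix C.1).

Now let $Q\subset\mathbb R^m$ be a polytope with $N$ vertices. Let $A\subset\mathbb R^m$ be a symmetric convex set of shifts for which $\rho(x,x')=\sup_{d\in A}\langle d,x-x'\rangle$ is finite on the vertices, and define $\Psi$ from this $\rho$. Given a public *offset* $b\in\mathbb R^{\operatorname{vert}Q}$, such as a prior or a regularizer, vertex $x$ has score $b_x+\langle w,x\rangle$ on the private input $w\in\mathbb R^m$.

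**Corollary 2 (Every polytope).** *Let $0<\varepsilon\le1$. For every offset, some $\varepsilon$-differentially private mechanism has worst-case regret at most $4J^2\Psi/\varepsilon$. For some offset, every such mechanism has worst-case regret at least $\Psi/(448J^2\varepsilon)$.*

This mechanism perturbs the $N$ vertex scores. The mechanisms of Anonymous (2026) perturb the $m$ coordinates, and that restriction can be expensive even without offsets.

**Theorem 4 (Noise on the coordinates).** *Let $Q=\operatorname{conv}\{0,e_1,\dots,e_n,v\}$ with $v=(1+e^{-n})\mathbf 1/n$, let $A=[-1,1]^n$, let $0<\varepsilon\le1$, and let $n$ exceed an absolute constant. For every random vector $Z$ that makes $\arg\max_{x\in\operatorname{vert}Q}\langle w+Z,x\rangle$ $\varepsilon$-differentially private, the worst-case regret is at least $n/(1200\varepsilon)$. Permute-and-flip on the vertices has regret at most $3\log(n+2)/\varepsilon$.*

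The vertex $v$ wins only on a very thin cone, so its winning probability probes the noise almost pointwise (Appendix C.2).

## 6 DISCUSSION

With the pairwise sensitivities held fixed, the shape of $A$ can change the cost of releasing the scores by a factor of order $N/\log N$. It changes the cost of selection by at most a power of $\log\log N$. Up to that factor, the rule for choosing noise is to share it among candidates whose comparison is insensitive.

Three questions remain open.

- The exact power is unknown. For equal pairwise sensitivities, the largest gain from correlations lies between $\log\log N/\log\log\log N$ and $(\log\log N)^2$, up to constants.
- The lower bound of Corollary 2 uses the offset to suppress some vertices. We do not determine the optimal regret of a general polytope at offset zero.
- All results concern pure differential privacy. We do not address the approximate case.

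## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A, B and C prove the results of Sections 3, 4 and 5. They rely only on textbook facts and on the identification of permute-and-flip with exponential noise (Ding et al., 2021).

## A PROOFS FOR SECTION 3

If $\Delta=0$, every allowed shift is a constant vector. The exact argmax with a fixed rule for ties is then private, and $R_\varepsilon=\Psi=0$. We assume $\Delta>0$ from now on. Note that $\Psi\ge\Delta\log2$.

### A.1 The Noise

*Proof of Theorem 1(a).* Put $\delta_j=2^{-j}\Delta$. For $1\le j<J$, let $T_j$ be a maximal $\delta_j$-separated set of candidates, and let $\pi_j(i)$ be a point of $T_j$ nearest to $i$. By maximality, $\rho(i,\pi_j(i))<\delta_j$. Let $T_J=[N]$ and $\pi_J(i)=i$. With independent exponential variables $\xi_{j,t}$ of rate one, for $1\le j\le J$ and $t\in T_j$, define

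$$Z_i=\sum_{j=1}^J\sigma_j\,\xi_{j,\pi_j(i)},\qquad\sigma_j=\frac{4J\delta_j}{\varepsilon}.$$

Level $J$ makes the linear map $\xi\mapsto Z$ surjective. Hence $Z$ has a log-concave density, and ties have probability zero.

*Privacy.* Fix $w$, a shift $d\in A$ and a candidate $i$. Let $\xi'$ be obtained from $\xi$ by adding $\varepsilon/J$ to each of the $J$ variables $\xi_{j,\pi_j(i)}$.

For $y\ne i$, let $j$ be the first level with $\pi_j(y)\ne\pi_j(i)$. Then $\rho(i,y)\le4\delta_j$. For $j=1$ this holds because $\Delta=2\delta_1$. For $j>1$ it holds because $i$ and $y$ lie within $\delta_{j-1}$ of a common point.

Passing from $\xi$ to $\xi'$ raises $Z_i-Z_y$ by $\sigma_j\varepsilon/J=4\delta_j$ at level $j$ and lowers it at no level. The shift $d$ lowers $w_i-w_y$ by at most $\rho(i,y)$. So if $i$ is the strict winner at $(w,\xi)$, it is the strict winner at $(w+d,\xi')$. The translation $\xi\mapsto\xi'$ multiplies the density by $e^{-\varepsilon}$ on its support. Therefore $\Pr[M(w+d)=i]\ge e^{-\varepsilon}\Pr[M(w)=i]$.

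*Regret.* If $i^*$ is optimal and $\hat\imath$ is the output, then $w_{i^*}-w_{\hat\imath}\le Z_{\hat\imath}-Z_{i^*}$. The maximum of $s$ independent exponential variables of rate one has mean at most $1+\log s$. Hence the regret is at most

$$\sum_{j=1}^J\sigma_j\Big(\mathbb E\max_{t\in T_j}\xi_{j,t}-1\Big)\le\frac{4J}{\varepsilon}\sum_{j=1}^J\delta_j\log|T_j|.$$

Each term with $j<J$ is at most $\Psi$ by (2). The last term is $2^{-J}\Delta\log N<\Delta/128\le\Psi$. ∎

### A.2 The Lower Bound

**Lemma A.1 (Packing).** *Let $S$ be a $\gamma$-convexly separated set of $K\ge2$ candidates, with $\gamma>0$, and let $0<\varepsilon\le1$.*

*(a) If $A$ is convex, then $R_\varepsilon(A)\ge\gamma\log K/(14\varepsilon)$.*

*(b) If $S$ has diameter at most $\kappa\gamma$ and $\varepsilon\le1/(32\kappa^2)$, then $R_\varepsilon(A)\ge\gamma\log K/(28\varepsilon)$ for every $A$.*

*Both bounds use only score vectors obtained by adding elements of $A$ to one vector $w^0$, which does not depend on the mechanism.*

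*Proof.* We first claim that each $i\in S$ has some $d^i\in\operatorname{conv}A$ with

$$d^i_i-d^i_j>\gamma\quad\text{for all }j\in S\setminus\{i\}.$$

Otherwise the convex set $\{(d_i-d_j)_{j\in S\setminus\{i\}}:d\in\operatorname{conv}A\}$ misses the open set $(\gamma,\infty)^{K-1}$. A separating hyperplane has a nonnegative normal, which we scale to a distribution $\nu$ on $S\setminus\{i\}$. It satisfies $\sum_j\nu_j(d_i-d_j)\le\gamma$ for all $d\in A$. This says $\|e_i-\sum_j\nu_je_j\|\le\gamma$, contradicting convex separation.

(a) Let $t=\max\{1,\lfloor\log K/(2\varepsilon)\rfloor\}$. Let $w^0$ equal $0$ on $S$ and $-H$ elsewhere, and put $w^i=w^0+td^i$. Choose $H$ so large that, for each $i\in S$, candidate $i$ leads every other candidate at $w^i$ by at least $t\gamma$. Since $d^i\in A$, the vectors $w^0$ and $w^i$ are joined by $t$ adjacent steps. Given a private $M$, choose $i\in S$ with $\Pr[M(w^0)=i]\le1/K$.

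If $\log K\ge2\varepsilon$, then $t\ge\log K/(4\varepsilon)$ and

$$\Pr[M(w^i)=i]\le e^{\varepsilon t}/K\le K^{-1/2}\le2^{-1/2}.$$

The regret at $w^i$ is at least $(1-2^{-1/2})\,t\gamma\ge\gamma\log K/(14\varepsilon)$.

If $\log K<2\varepsilon$, then $t=1$ and $\Pr[M(w^i)\ne i]\ge e^{-\varepsilon}(1-1/K)\ge1/(2e)$. The regret at $w^i$ is at least $\gamma/(2e)\ge\gamma\log K/(4e\varepsilon)$, and $4e<14$.

(b) Here $\kappa>1$, so $\varepsilon\le1/32$ and $\log K\ge2\varepsilon$. With $t$ as above, $t\ge\log K/(4\varepsilon)\ge8\kappa^2\log K$.

Let $s$ be a sum of $t$ independent draws from a finitely supported distribution on $A$ with mean $d^i$. For $j\in S\setminus\{i\}$, each draw contributes to $s_i-s_j$ a term in $[-\kappa\gamma,\kappa\gamma]$ with mean above $\gamma$. Hoeffding's inequality gives

$$\Pr[s_i-s_j\le t\gamma/2]\le e^{-t/(8\kappa^2)}\le1/K.$$

By a union bound over the $K-1$ values of $j$, some sum $s^i$ of $t$ elements of $A$ has $s^i_i-s^i_j>t\gamma/2$ for all of them. Now repeat the first case of (a) with $w^i=w^0+s^i$ and half the lead. ∎

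*Proof of Theorem 1(b) and (c).* Let $S$ attain $\Psi$, and let $\delta$ be its least pairwise distance, so that $\Psi=\delta\log|S|$. Let $T$ be a maximal $2\delta$-separated subset of $S$. By (2), $|T|\le|S|^{1/2}$.

Every point of $S$ lies within $2\delta$ of $T$. So one of these balls contains a subset $S_0\subseteq S$ with $|S_0|\ge|S|^{1/2}>1$, and all pairwise distances in $S_0$ lie in $[\delta,4\delta]$.

Apply Theorem 2 to $S_0$ with the seminorm divided by $\delta$ and with $L=4$. This is allowed because $(3/2)^J>128\log N\ge8L^2\log|S_0|$. We obtain a $\gamma$-convexly separated set $S_1\subseteq S_0$ with

$$\gamma=\frac{\delta}{4J},\qquad\log|S_1|\ge\frac{\log|S|}{8J}>0,\qquad\gamma\log|S_1|\ge\frac{\Psi}{32J^2}.$$

Lemma A.1(a) gives (b). The diameter of $S_1$ is at most $4\delta=16J\gamma$, so Lemma A.1(b) with $\kappa=16J$ gives (c). ∎

*Proof of Corollary 1.* Put $\lambda=\varepsilon/\Delta$. The exponential mechanism samples from $g_i\propto e^{\lambda w_i}$. An allowed shift changes the exponents by amounts whose range is at most $\varepsilon$, so the mechanism is private. With $w^*=\max_iw_i$ we have $g_i\le e^{-\lambda(w^*-w_i)}$. Hence, for every rate $\lambda>0$,

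$$\sum_ig_i(w^*-w_i)\le\frac1\lambda\sum_ig_i\log\frac1{g_i}\le\frac{\log N}{\lambda}.\tag{A.1}$$

Permute-and-flip is the argmax with independent exponential noise of rate $\lambda$ (Ding et al., 2021). The argument of Appendix A.1 with a single level, raising the winner's noise by $\Delta$, gives privacy and the same regret bound. Finally $\Psi\ge ab\,\Delta\log N$, and Theorem 1(b) applies. ∎

## B PROOFS FOR SECTION 4

*Proof of Lemma 1.* Put $q=\lceil|Y|/(4K)\rceil$. Let $C$ be the set of barycenters of distributions on $Y$ whose atoms are all at most $1/q$. It is a nonempty polytope. Call $x\in Y$ *shallow* if its distance from $C$ exceeds $\gamma$. Since $1/q\le4K/|Y|$, it suffices to show that the number $s$ of shallow points is less than $|Y|/2$. Assume $s>0$.

For each shallow $x$, the Hahn–Banach theorem gives a linear functional $u_x$ with $|u_x(\cdot)|\le\|\cdot\|$ and $\max_Cu_x<u_x(x)-\gamma$. The set

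$$Y(x)=\{y\in Y:u_x(y)\ge u_x(x)-\gamma\}$$

has at most $q-1$ points, because the average of any $q$ points of $Y$ lies in $C$. It contains $x$, so $q\ge2$.

Join distinct shallow points $x,y$ when $y\in Y(x)$ or $x\in Y(y)$. This graph has at most $(q-2)s$ edges. By Turán's theorem it has an independent set $I$ with $|I|\ge s/(2q-3)$.

For $x\in I$, every other $y\in I$ has $u_x(y)<u_x(x)-\gamma$. Hence $I$ is $\gamma$-convexly separated, and $|I|\le K$. It follows that $s\le(2q-3)K<2(q-1)K<|Y|/2$. ∎

*Proof of Theorem 2.* Put $\gamma=1/(4J)$, and let $K$ be the largest size of a $\gamma$-convexly separated subset of $S$. Any two points form such a subset, so $K\ge2$. Write $\mathrm{KL}$ for relative entropy and $r_j=(2/3)^j\log n$.

For $j=0,\dots,J$ we construct a set $Y_j\subseteq S$, a distribution $\mu$ on $S$, and distributions $\beta_x$ on $S$ for $x\in Y_j$, such that

$$|Y_j|\ge\frac n{(8K)^j},\qquad\|x-\operatorname{bar}\beta_x\|\le j\gamma,\qquad\mathrm{KL}(\beta_x\,\|\,\mu)\le r_j.\tag{B.1}$$

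For $j=0$, take $Y_0=S$, let $\beta_x$ be the point mass at $x$, and let $\mu$ be uniform.

Suppose that (B.1) holds for some $j<J$. Lemma 1, applied to $Y_j$, gives a set $Y'\subseteq Y_j$ with $|Y'|\ge|Y_j|/2$ and distributions $\nu_x$ on $Y_j$ for $x\in Y'$. Define

$$\beta'_x=\sum_{y\in Y_j}\nu_x(y)\,\beta_y.$$

By the triangle inequality, $\|x-\operatorname{bar}\beta'_x\|\le\gamma+j\gamma$. Writing $\log(\beta_y/\mu)=\log(\beta_y/\beta'_x)+\log(\beta'_x/\mu)$ and averaging gives the compensation identity,

$$\sum_y\nu_x(y)\,\mathrm{KL}(\beta_y\|\beta'_x)+\mathrm{KL}(\beta'_x\|\mu)=\sum_y\nu_x(y)\,\mathrm{KL}(\beta_y\|\mu)\le r_j.\tag{B.2}$$

The sums run over the support of $\nu_x$, where all terms are finite.

*Case 1: every $x\in Y'$ has $\mathrm{KL}(\beta'_x\|\mu)\le\frac23r_j$.* Take $Y_{j+1}=Y'$, replace each $\beta_x$ by $\beta'_x$, and keep $\mu$. Then (B.1) holds for $j+1$.

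*Case 2: some $x\in Y'$ has $\mathrm{KL}(\beta'_x\|\mu)>\frac23r_j$.* For this $x$, the first sum in (B.2) is less than $r_j/3$. By Markov's inequality, the set

$$Y_{j+1}=\{y\in Y_j:\mathrm{KL}(\beta_y\|\beta'_x)\le\tfrac23r_j\}$$

has $\nu_x$-measure at least $1/2$. The atoms of $\nu_x$ are at most $4K/|Y_j|$, so $|Y_{j+1}|\ge|Y_j|/(8K)$. Keep the distributions $\beta_y$ and replace $\mu$ by $\beta'_x$. Again (B.1) holds for $j+1$.

Now let $x,x'\in Y_J$. Since $r_J<1/(8L^2)$, Pinsker's inequality bounds the total variation distance between $\beta_x$ and $\beta_{x'}$ by $2\sqrt{r_J/2}<1/(2L)$. The set $S$ has diameter at most $L$, so $\|\operatorname{bar}\beta_x-\operatorname{bar}\beta_{x'}\|<1/2$. Thus

$$\|x-x'\|<2J\gamma+\tfrac12=1,$$

which forces $x=x'$. Hence $|Y_J|=1$, and (B.1) gives $n\le(8K)^J\le K^{4J}$, where the last step uses $K\ge2$. ∎

## C PROOFS FOR SECTION 5

### C.1 Correlated Shifts

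The following lemma isolates the construction credited in Section 1.2.

**Lemma C.1.** *For every integer $k\ge2$ there are an integer $N\ge k$ with $\log\log N=O(k\log k)$, a symmetric convex $A\subset\mathbb R^N$, and partitions $P_1,\dots,P_u$ of the candidates, such that:*

*(i) $\rho(x,y)=1$ for all $x\ne y$;*

*(ii) each partition has at most $N^{1/k}$ classes;*

*(iii) every $d\in A$ satisfies $\frac1u\sum_a\omega_a(d)\le2/k$, where $\omega_a(d)$ is the largest value of $d_x-d_y$ over $x,y$ in a common class of $P_a$.*

*Proof.* Put $r=k^2$, $n=\binom{r+k-1}{k}$ and $u=k^2n$. Choose a prime $p$ with $kn\,u^{kn}<p\le2kn\,u^{kn}$. The candidates are the symmetric $k$-linear forms on $\mathbb F_p^r$. They form a vector space $X$ of dimension $n$, so $N=p^n$. Since $n\le k^{2k}$, we have $\log\log N=O(k\log k)$.

*Generic directions.* For $t_1,\dots,t_u\in\mathbb F_p^r$ and $\tau=(a_1,\dots,a_k)\in[u]^k$, write $T(\tau)=T(t_{a_1},\dots,t_{a_k})$. Call tuples *disjoint* if they share no index. We claim that the $t_a$ can be chosen so that, for any $n$ pairwise disjoint tuples $\tau_1,\dots,\tau_n$, the functionals $T\mapsto T(\tau_b)$ are linearly independent.

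For fixed tuples, the determinant of these functionals is a polynomial of degree at most $kn$ in the coordinates of the $t_a$. To see that it is nonzero, note that $p>k$, so by polarization a symmetric form with $T(s,\dots,s)=0$ for all $s$ vanishes. Hence there are $s_1,\dots,s_n$ for which the functionals $T\mapsto T(s_b,\dots,s_b)$ form a basis of the dual of $X$. Setting $t_a=s_b$ for all indices $a$ in $\tau_b$ gives a nonzero determinant.

By the Schwartz–Zippel lemma, uniformly random $t_a$ make a given determinant vanish with probability at most $kn/p$. There are at most $u^{kn}$ choices of tuples, so a union bound proves the claim. Fix such $t_a$.

For $T\ne0$, take a maximal family of pairwise disjoint tuples on which $T$ vanishes. By the claim it has fewer than $n$ members. Let $I_T$ be the set of indices that occur in none of them. Then $I_T$ omits at most $kn=u/k$ indices, and by maximality

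$$T(\tau)\ne0\quad\text{for all }\tau\in I_T^k.\tag{C.1}$$

*Partitions.* Let $W_a$ be the kernel of $T\mapsto T(t_a,\cdot,\dots,\cdot)$, and let $P_a$ consist of its cosets. The target of this map has dimension $\binom{r+k-2}{k-1}=nk/(r+k-1)\le n/k$. This proves (ii).

*Shifts.* For $T\ne0$, let $|y|_T$ be the least number of elements of $\bigcup_{a\in I_T}W_a$ whose sum is $y$, or $\infty$ if there is no such sum. Suppose that $T=T_1+\dots+T_k$ with $T_b\in W_{a_b}$ and $a_b\in I_T$, zero summands allowed. By symmetry each $T_b$ vanishes on $(a_1,\dots,a_k)$, which contradicts (C.1). So $|T|_T>k$. Define

$$d^{x,T}_y=\min\{1,\ |y-x|_T/k\},\qquad A=\operatorname{conv}\{\pm d^{x,T}:x\in X,\ T\ne0\}.$$

Each $d^{x,T}$ takes values in $[0,1]$, equals $0$ at $x$, and equals $1$ at $x+T$. This proves (i).

Finally, $\omega_a(d^{x,T})\le1/k$ for $a\in I_T$, and $\omega_a(d^{x,T})\le1$ for the at most $u/k$ other indices. So (iii) holds for the generators of $A$. It extends to $A$ because each $\omega_a$ is a seminorm. ∎

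*Proof of Theorem 3.* Take $A$ from Lemma C.1, and write $P_a(x)$ for the class of $x$ in $P_a$. Put $\lambda=\varepsilon k/8$ and $\beta=\varepsilon/2$, and define

$$\mu_x(w)=\prod_{a=1}^u\left(\frac{e^{\lambda w_x}}{\sum_{y\in P_a(x)}e^{\lambda w_y}}\right)^{1/u},\qquad\Pr[M(w)=x]\ \propto\ \mu_x(w)\,e^{\beta w_x}.$$

*Privacy.* A shift $d\in A$ changes the logarithm of the $a$-th fraction by at most $\lambda\omega_a(d)$ in absolute value. By (iii), it changes $\log\mu_x$ by at most $2\lambda/k=\varepsilon/4$. By (i), the numbers $\beta d_x$ have range at most $\varepsilon/2$. So the changes in the logarithms of the unnormalized weights have range at most $\varepsilon$, and each output probability changes by a factor of at most $e^\varepsilon$.

*Regret.* Put $\ell_x=\max_yw_y-w_x$, and let $g_x=e^{\lambda w_x}/\sum_ye^{\lambda w_y}$. Every fraction in the definition of $\mu_x$ is at least $g_x$, so $\mu_x\ge g_x$. By Jensen's inequality and (A.1),

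$$\sum_x\mu_xe^{-\beta\ell_x}\ge\sum_xg_xe^{-\beta\ell_x}\ge N^{-\beta/\lambda}.$$

For each $a$, the fractions sum to one over every class. The inequality of arithmetic and geometric means and (ii) therefore give $\sum_x\mu_x\le N^{1/k}$. Hence

$$\mathbb E\,e^{\beta\ell_{M(w)}}=\frac{\sum_x\mu_x}{\sum_x\mu_xe^{-\beta\ell_x}}\le N^{1/k+\beta/\lambda}.$$

By Jensen's inequality again, the regret is at most

$$\Big(\frac1{\beta k}+\frac1\lambda\Big)\log N=\frac{10\log N}{k\varepsilon}.$$

As $k\to\infty$ we have $N\to\infty$, and $\log\log N=O(k\log k)$ gives $k=\Omega(\log\log N/\log\log\log N)$. ∎

### C.2 Polytopes

*Proof of Corollary 2.* The map $d\mapsto(\langle d,x\rangle)_{x\in\operatorname{vert}Q}$ sends $A$ to a symmetric convex set $A'\subset\mathbb R^N$ with pairwise sensitivity $\rho$. For the upper bound, apply Theorem 1(a) to the vector of vertex scores.

The proof of Theorem 1(b) for $A'$ uses only vectors $w^0+sd'$ with $d'\in A'$ and $s$ a nonnegative integer. Take $b=w^0$, and choose a preimage $d\in A$ of each $d'$. The inputs $sd$ realize these score vectors, and consecutive multiples of $d$ are adjacent, so the same proof applies. ∎

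*Proof of Theorem 4.* Any two vertices are within $\ell_1$ distance $3$. The bound for permute-and-flip at rate $\varepsilon/3$ follows as in Corollary 1.

For the lower bound, put $\eta=e^{-n}$ and write $\bar z$ for the mean of the coordinates of $z$. Let $R$ be the larger of $1$ and the worst-case regret, which we may assume finite. Put $H=2R/\eta$ and $t=\lfloor128R\rfloor+1$. The argument holds for any rule for ties.

At $w=-H\mathbf 1$, every vertex other than $0$ has regret at least $H$, and $0$ loses whenever $\bar Z>H$. Hence $\Pr[\bar Z>H]\le R/H=\eta/2$. At $w=H\mathbf 1$, every vertex other than $v$ has regret at least $\eta H=2R$. Hence $v$ wins there with probability at least $1/2$.

By the Gilbert–Varshamov bound and the pigeonhole principle, there is a set $\Sigma\subset\{0,1\}^n$ of at least $e^{n/8}/(n+1)$ vectors with equal weights and pairwise Hamming distances at least $n/4$. For $\sigma\in\Sigma$, let $E_\sigma$ be the event that $\bar Z\le H$ and that $v$ is a maximizer for $z^\sigma=H\mathbf 1+t\sigma+Z$. Privacy along $t$ steps gives

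$$\Pr[E_\sigma]\ge(e^{-\varepsilon t}-\eta)/2.$$

On $E_\sigma$, the vector $z=z^\sigma$ satisfies $\max_iz_i\le(1+\eta)\bar z$ and $0\le\bar z\le2H+t$. Therefore

$$\|z-\bar z\mathbf 1\|_1=2\sum_i(z_i-\bar z)^+\le2n\eta(2H+t)=2n(4R+\eta t).$$

Suppose that $E_\sigma$ and $E_{\sigma'}$ both occur, with $\sigma\ne\sigma'$. The vectors $z^\sigma$ and $z^{\sigma'}$ have the same mean, so $tn/4\le4n(4R+\eta t)$. For $\eta\le1/32$ this gives $t\le128R$, contrary to the choice of $t$.

The events are thus disjoint, and for large $n$,

$$e^{-\varepsilon t}\le\eta+2(n+1)e^{-n/8}\le e^{-n/9}.$$

Since $t\le129R$, we get $R\ge n/(1200\varepsilon)$. For large $n$ this exceeds $1$, so $R$ is the worst-case regret. ∎
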